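# Interval Classifiers Are Not the Worst Case: Lower Bounds on Rademacher Penalties of VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the Rademacher penalty of a class of VC dimension $d$ can be on $n$ examples. This limits every VC bound that is derived from the Rademacher bound. The natural candidate for the worst case is the class of interval classifiers, whose expected penalty is always below $2\sqrt{d/n}$. We show that linear classifiers on suitably chosen samples are strictly worse.

When $d\to\infty$ and $d/n\to0$, there are distributions, depending on $n$ and $d$, under which linear classifiers have expected penalty at least $(\sqrt{4+2/\pi}-o(1))\sqrt{d/n}$. This constant exceeds $2.15$. When $d/n\to\alpha\in(0,1/2)$, there are samples on which the penalty is at least $2\sqrt{\alpha(1-\alpha)}-o(1)$ for every choice of the signs. This exceeds the expected penalty of interval classifiers at every such $\alpha$, and as $\alpha\to1/2$ its distance from 1 is optimal up to a logarithmic factor. The proofs embed an exactly solvable percolation model in the class of linear classifiers.

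**General Terms:** Theory

**Additional Key Words and Phrases:** Rademacher Penalization, VC Dimension, Lower Bounds, Linear Classifiers, Directed Percolation

## 1 Introduction

A VC bound replaces the Rademacher penalty of a hypothesis class by a function of two numbers, the VC dimension $d$ and the sample size $n$. Kääriäinen [8] made this step explicit by placing a Hamming ball around each restricted classifier and adding up the volumes. He pointed out that the sum ignores the overlaps between the balls. His experiments with interval classifiers suggest that these overlaps matter even under the worst distribution for that class. It is then natural to ask how much of the saving observed for interval classifiers is shared by *all* classes of the same VC dimension, because only that part can be built into a better VC bound.

For $d\le n$, the largest expected penalty is known to have order $\sqrt{d/n}$ [3, 6], so the question concerns the constant and the dependence on $d/n$. The standard lower bound repeats the points of a shattered set and gives the asymptotic constant $\sqrt{2/\pi}$. A random class of size $2^d$ gives $\sqrt{2\ln2}$. Interval classifiers give the constant 2, as can be read from the law of large numbers for the truncated variation of Brownian motion [10]. We know of no earlier example with a larger constant. For linear classifiers on Gaussian data, the penalty has been studied by the replica method [1].

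In this report we raise the lower bound on the constant to $\sqrt{4+2/\pi}=2.153\ldots$. We also show that linear classifiers can have a larger penalty than interval classifiers at every fixed ratio $d/n\in(0,1/2)$. Near $d=n/2$ the difference is one of order. If $d/n=1/2-\gamma$, interval classifiers must misclassify a fraction of order $\gamma$ of random labels. On our samples linear classifiers misclassify a fraction of order $\gamma^2$, and the volume argument of [8] shows that no class gets below order $\gamma^2/\ln(1/\gamma)$. We do not determine the optimal constant or the optimal dependence on $d/n$.

The construction combines two known objects. The first is a point configuration whose coordinates have prescribed signs and rapidly growing magnitudes. Such configurations realize the oriented matroids of Lawrence and Weinberg [9]. Ramírez Alfonsín [13] and García-Colín and Larman [5] studied them through monotone paths in deterministic sign matrices. The second is Seppäläinen's percolation model [14], whose distribution was found by Johansson [7]. Our contribution is to observe that, for a random sign matrix, the *magnitudes* of a classifier's weights suffice to solve the percolation problem. The *signs* of the weights are left free and can fit a second part of the sample.

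## 2 Background

We use the notation of [8]. A hypothesis class $F$ consists of functions from a set $\mathcal X$ to $\{-1,+1\}$. For a distribution $P$ on $\mathcal X\times\{-1,+1\}$, the generalization error of $f$ is $\epsilon(f)=P(f(X)\ne Y)$, and $\hat\epsilon(f)$ is its error rate on $n$ independent examples from $P$. A sample $S=(x_1,\dots,x_n)$ may contain repetitions.

**Definition 1** *Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of $S$. The* Rademacher penalty *of $F$ is*
$$R_n(F)=R_n(F)(S,\sigma)=\frac1n\sup_{f\in F}\sum_{j=1}^n\sigma_jf(x_j).$$

We compare two classes, both of VC dimension $d$. The class $H_d$ of *linear classifiers* consists of the functions $x\mapsto\operatorname{sign}\langle w,x\rangle$ on $\mathbb R^d$, with $\operatorname{sign}0=+1$. The class $I_d$ of *interval classifiers* consists of the functions on the line that change sign at most $d-1$ times.

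Let $h$ be the binary entropy in bits. For $\alpha\in(0,1/2)$, define $r(\alpha)\in(0,1/2)$ by $h(r(\alpha))=1-h(\alpha)$. The upper bounds whose limits we study are the following.

**Theorem 1** *Let $F$ have VC dimension at most $d$, and let $S$ be any sample of size $n$.*

*(a) $\mathbb E[R_n(F)|S]\le C\sqrt{d/n}$ for an absolute constant $C$.*

*(b) If $n\to\infty$ and $d/n\to\alpha\in(0,1/2)$, then $\mathbb E[R_n(F)|S]\le1-2r(\alpha)+o(1)$.*

Part (a) is in [3] and is quoted as Theorem 3 of [8]. We write $C^*$ for the least admissible constant. Part (b) is the argument of [8, Lemma 3] with entropy estimates for both factors. By Sauer's lemma, $F$ has at most $2^{nh(d/n)}$ restrictions to $S$. A Hamming ball of fixed relative radius $r<r(\alpha)$ has at most $2^{nh(r)}$ points. The balls around the restrictions therefore cover a vanishing fraction of the cube, and outside them $R_n(F)\le1-2r$.

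Our lower bounds rest on the following quantity.

**Definition 2** *A* path *in a $d\times N$ matrix is a sequence of row indices $1\le i_1\le\dots\le i_N\le d$. For $\xi\in\{0,1\}^{d\times N}$, let*
$$D(\xi)=\min_{i_1\le\dots\le i_N}\sum_{j=1}^N\xi_{i_j,j}.$$
*When the entries of $\xi$ are independent fair bits, we denote this random variable by $D_{d,N}$. We set $D_{d,0}=0$.*

**Theorem 2 (Johansson [7, Section 5])** *Let $d,N\ge1$ and $M=N+d-1$. Choose a subset $\{z_1<\dots<z_d\}$ of $\{0,\dots,M\}$ with probability proportional to*
$$\prod_{a<b}(z_b-z_a)^2\prod_{a}\binom M{z_a}.$$
*Then $D_{d,N}$ has the same distribution as $z_1$.*

This random set is the Krawtchouk ensemble with parameter $1/2$. The theorem is usually stated for the maximal path weight $N-D_{d,N}$, which is distributed as $z_d-d+1$. The form above follows by the symmetry $z\mapsto M-z$.

We will also need a standard concentration inequality [11].

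**Lemma 1 (McDiarmid's inequality)** *Let $T$ be a function of at most $n$ independent random variables, and suppose that changing any one of them changes $T$ by at most 2. Then $\mathbb P(T\le\mathbb ET-t)\le e^{-t^2/(2n)}$ for all $t>0$.*

## 3 Deriving Lower Bounds from Percolation

Our samples have two parts. Let $A=(a_{ij})\in\{-1,+1\}^{d\times N}$, let $u_1<\dots<u_N$ be integers, and let $m_1,\dots,m_d$ be nonnegative integers. The sample consists of the $N$ *path points*
$$x_j=\left(a_{1j}9^{u_j},\,a_{2j}9^{2u_j},\,\dots,\,a_{dj}9^{du_j}\right),\qquad j=1,\dots,N,$$
followed by $m_i$ copies of the $i$th unit vector $e_i$ for each $i$. We call the latter the *axis points*. The sample size is $n=N+\sum_im_i$.

Given $\sigma$, let $Z_i$ be the sum of the signs assigned to the copies of $e_i$. Put
$$s_i=\operatorname{sign}Z_i,\qquad \xi_{ij}=1_{\{s_ia_{ij}\ne\sigma_j\}}\quad(i\le d,\ j\le N).$$
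If $A$ is uniformly random, then for every fixed $\sigma$ the entries of $\xi$ are independent fair bits.

**Lemma 2** *For every sample of this form and every $\sigma$,*
$$nR_n(H_d)(S,\sigma)\ge\sum_{i=1}^d|Z_i|+N-2D(\xi).\tag{1}$$
*The right-hand side is attained by a classifier whose hyperplane contains no sample point.*

**Proof.** Let $i_1\le\dots\le i_N$ be a path attaining $D(\xi)$. Since the $u_j$ increase, for each $i=2,\dots,d$ there is an integer $t_i$ such that $i_j\ge i$ if and only if $u_j>t_i$. Define $w$ by
$$\operatorname{sign}w_i=s_i,\qquad |w_1|=1,\qquad |w_i|=3^{-2t_i-1}|w_{i-1}|.$$
This classifier gives $e_i$ the label $s_i$, so the axis points contribute $\sum_i|Z_i|$.

Fix a path point $x_j$, and let $b_i=|w_i|9^{iu_j}$ be the absolute value of the $i$th term of $\langle w,x_j\rangle$. Then
$$b_i/b_{i-1}=3^{2(u_j-t_i)-1},$$
which is at least 3 for $i\le i_j$ and at most $1/3$ for $i>i_j$. Hence $b_i\le3^{-|i-i_j|}b_{i_j}$ for all $i$, and so $\sum_{i\ne i_j}b_i<b_{i_j}$. The inner product is thus nonzero and has the sign $s_{i_j}a_{i_j,j}$ of its largest term. The path points contribute $\sum_j(1-2\xi_{i_j,j})=N-2D(\xi)$. □

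Next we estimate the mean of $D_{d,N}$. Its limit for a fixed ratio $d/N$ is due to Seppäläinen [14]. We need a bound that is uniform in the ratio, and we derive one from Theorem 2. The last step is the usual estimate for the first root of a Krawtchouk polynomial, familiar from coding theory [12].

**Lemma 3** *For all $d\ge1$ and $N\ge0$,*
$$\mathbb E[N-2D_{d,N}]\ge2\left(1-6d^{-2/3}\right)\sqrt{dN}-d.$$

**Proof.** The case $N=0$ is trivial. Otherwise let $M=N+d-1$ and $\omega(z)=2^{-M}\binom Mz$. Let $\varphi_0,\varphi_1,\dots$ be the Krawtchouk polynomials, normalized to be orthonormal with respect to $\omega$. They satisfy
$$(M-2z)\varphi_a(z)=\sqrt{(a+1)(M-a)}\,\varphi_{a+1}(z)+\sqrt{a(M-a+1)}\,\varphi_{a-1}(z).\tag{2}$$

By the Vandermonde formula, the probability of a set in Theorem 2 is proportional to the square of the determinant of $\big(\sqrt{\omega(z_b)}\,\varphi_a(z_b)\big)$, where $0\le a<d$ and $1\le b\le d$. By the Cauchy–Binet formula and orthonormality, these squares sum to 1. Applying Cauchy–Binet to the columns $z>k$ alone gives
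$$\mathbb P(D_{d,N}>k)=\det G_k,\qquad G_k=\Big(\sum_{z>k}\omega(z)\varphi_a(z)\varphi_b(z)\Big)_{0\le a,b<d}.$$

Both $G_k$ and $I-G_k$ are positive semidefinite. The eigenvalues of $G_k$ therefore lie in $[0,1]$, and their product is at most the smallest of them. For any unit vector $v=(v_0,\dots,v_{d-1})$ and $p=\sum_av_a\varphi_a$, it follows that
$$\mathbb P(D_{d,N}>k)\le v^{\mathsf T}G_kv=\sum_{z>k}\omega(z)p(z)^2.$$
Summing over $k\ge0$ yields $\mathbb ED_{d,N}\le\sum_zz\,\omega(z)p(z)^2$. Since $\sum_z\omega(z)p(z)^2=1$, the recurrence (2) gives
$$\mathbb E[M-2D_{d,N}]\ge2\sum_{a=1}^{d-1}v_{a-1}v_a\sqrt{a(N+d-a)}.\tag{3}$$

Let $L=\lceil d^{1/3}\rceil$. Take $v_{d-l}$ proportional to $\sin(\pi l/(L+1))$ for $l=1,\dots,L$, and let the other entries be zero. This is the top eigenvector of the path graph on $L$ vertices, so
$$\sum_av_{a-1}v_a=\cos\frac{\pi}{L+1}\ge1-5d^{-2/3}.$$
Every nonzero term of (3) has $a\ge d-L+1\ge d-d^{1/3}$ and $N+d-a\ge N$. Its square root is therefore at least $(1-d^{-2/3})\sqrt{dN}$. Hence the right-hand side of (3) is at least $2(1-6d^{-2/3})\sqrt{dN}$. The claim follows because $N\ge M-d$. □

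We can now state the lower bounds. Write $\mu_m=\mathbb E|\sigma_1+\dots+\sigma_m|$, so that $\mu_1=1$ and $\mu_m\sim\sqrt{2m/\pi}$ as $m\to\infty$.

**Theorem 3** *For all integers $d,m\ge1$ and $n\ge md$, there is a sample $S$ of $n$ points in $\mathbb R^d$ such that*
$$\mathbb E[R_n(H_d)|S]\ge(\mu_m-1)\frac dn+2\left(1-6d^{-2/3}\right)\sqrt{\frac dn\left(1-\frac{md}n\right)}.$$

**Proof.** Take $m_i=m$ for all $i$, $N=n-md$ and $u_j=j$. Average (1) over $\sigma$ and a uniformly random $A$, and apply Lemma 3. The stated inequality then holds on average over $A$, and hence for some $A$. □

Theorem 3 concerns a designed sample. The next theorem optimizes the share of axis points and shows that, for small $d/n$, independent examples do equally well. Let
$$\kappa=\sqrt{4+2/\pi}=2.1532\ldots$$

**Theorem 4** *Let $d=d(n)$ satisfy $d\to\infty$ and $d/n\to0$. There are distributions $P_n$ on $\mathbb R^d\times\{-1,+1\}$ such that, for $n$ independent examples from $P_n$,*
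$$\mathbb E R_n(H_d)\ge(\kappa-o(1))\sqrt{d/n}.$$
*In particular, $C^*\ge\kappa$. Moreover, with probability at least $1-e^{-\sqrt d/2}$, some $f\in H_d$ satisfies*
$$\epsilon(f)\ge\hat\epsilon(f)+(\kappa/2-o(1))\sqrt{d/n}.$$

**Proof.** Let $\theta=1/(2\pi+1)$. With probability $\theta$, let $X$ be a uniformly chosen unit vector $e_i$. Otherwise let $X=(a_i9^{iu})_{i\le d}$, where the signs $a_i$ and the integer $u\in\{1,\dots,n^3\}$ are independent and uniform. Let the label $Y$ be a uniform sign independent of $X$.

Order the path points of the sample by their values of $u$, breaking ties by order of appearance. Define $\xi$ as before, and let $T$ be the right-hand side of (1). A tie has probability at most $1/(2n)$. Without ties $nR_n(H_d)\ge T$ by Lemma 2, and in all cases $nR_n(H_d)\ge T-2n$. Thus $n\,\mathbb ER_n(H_d)\ge\mathbb ET-1$.

Conditionally on everything except the coordinate signs of the path points, $\xi$ has independent fair entries. Lemma 3 therefore gives
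$$\mathbb ET\ge d\,\mathbb E\mu_{m_1}+2\left(1-6d^{-2/3}\right)\sqrt d\;\mathbb E\sqrt N-d.$$
The counts $m_1$ and $N$ are binomial with means $\theta n/d$ and $(1-\theta)n$. Both means tend to infinity, so each count divided by its mean tends to 1 in probability. Also $d=o(\sqrt{dn})$. Consequently
$$\mathbb ET\ge\left(\sqrt{2\theta/\pi}+2\sqrt{1-\theta}-o(1)\right)\sqrt{dn}=(\kappa-o(1))\sqrt{dn},$$
which proves the first claim.

Every classifier has $\epsilon(f)=1/2$, and hence
$$\epsilon(f)-\hat\epsilon(f)=\frac1{2n}\sum_jY_jf(X_j).$$
The maximum of this quantity over $H_d$ has the same distribution as $R_n(H_d)/2$. Changing one pair $(X_j,\sigma_j)$ changes $nR_n(H_d)$ by at most 2. Lemma 1 with $t=d^{1/4}\sqrt n$ now proves the last claim. □

Since $\kappa/2>1.076$, a distribution-free VC bound cannot have $\sqrt{d/n}$ as its leading complexity penalty, even for linear classifiers and even when $d/n\to0$.

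For $m=1$ and $d/n\to\alpha$, the bound of Theorem 3 tends to $2\sqrt{\alpha(1-\alpha)}$. This value can be guaranteed without any averaging over the signs.

**Theorem 5** *Let $n\to\infty$ and $d/n\to\alpha\in(0,1/2)$. There are samples $S$ of $n$ distinct points in $\mathbb R^d$ such that*
$$\min_{\sigma\in\{-1,+1\}^n}R_n(H_d)(S,\sigma)\ge2\sqrt{\alpha(1-\alpha)}-o(1).$$

**Proof.** Take $m_i=1$, $N=n-d$, $u_j=j$ and a uniformly random $A$. Then $\sum_i|Z_i|=d$ for every $\sigma$. We will show that a cheap path exists with probability high enough for a union bound over $\sigma$.

Fix $\eta>0$ and an integer $q>2\ln2/\eta^2$. Let
$$B=\lfloor\sqrt n\rfloor,\qquad d'=\lfloor d/(B+q)\rfloor,\qquad N'=\lfloor N/B\rfloor.$$
Fix $\sigma$. In the matrix $\xi$, mark off $B+q$ consecutive groups of $d'$ rows and $B$ consecutive groups of $N'$ columns. Let $\xi^{(a,b)}$ be the block in row group $a$ and column group $b$. For $l=1,\dots,q$, put
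$$T_l=\sum_{b=1}^B\left(N'-2D(\xi^{(b+l,b)})\right).$$
Optimal paths in these $B$ blocks can be concatenated and then continued along row $d$ through the fewer than $B$ remaining columns. Therefore
$$N-2D(\xi)\ge\max_lT_l-B.$$

The variables $T_1,\dots,T_q$ depend on disjoint sets of entries, so they are independent. Their common mean does not depend on $\sigma$. Since $d'\to\infty$, $Bd'=d-o(n)$ and $BN'=N-o(n)$, Lemma 3 shows that this mean is at least $2\sqrt{dN}-d-o(n)$.

Changing one column of $\xi$ changes $T_l$ by at most 2. By Lemma 1, the probability that all the $T_l$ fall at least $\eta n$ below their mean is at most $e^{-q\eta^2n/2}<2^{-n}$. Some matrix $A$ thus avoids this event for all $2^n$ vectors $\sigma$. For that matrix, (1) gives
$$nR_n(H_d)(S,\sigma)\ge2\sqrt{d(n-d)}-\eta n-o(n)$$
for every $\sigma$. As $\eta$ was arbitrary, the theorem follows. □

The construction also has a geometric consequence. Let $\nu(t,d)$ be the least $n$ such that any $n$ points in $\mathbb R^d$ can be split into two parts whose convex hulls still meet after any $t$ points are deleted. For the points just constructed, every split becomes strictly separable after deleting at most $\frac12(\sqrt{n-d}-\sqrt d)^2+o(n)$ points. Solving for $n$ shows that
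$$\nu(t,d)\ge(1-o(1))\left(2d+2t+2\sqrt{2dt}\right)$$
when $d\to\infty$ and $t/d$ tends to a positive finite limit. The general lower bound recorded in the survey [2, Section 4.4] is $2(t+\lfloor d/2\rfloor+1)$.

## 4 The Gap between Linear and Interval Classifiers

To complete the comparison we need an upper bound for interval classifiers. We obtain it by charging a price $c$ for each split, which is the discrete form of truncated variation [10].

**Lemma 4** *For every sample $S$ of size $n$ and all integers $d\ge1$ and $c\ge0$,*
$$\mathbb E[R_n(I_d)|S]\le\frac1{c+1}+\frac{cd}n.$$

**Proof.** Sort the sample. Every restriction of a classifier in $I_d$ is then a sign sequence with at most $d-1$ changes.

Let $\Delta_0$ be uniform on the $c+1$ values $-c,-c+2,\dots,c$ and independent of $\sigma$. For $y=\pm1$, set $V_0^y=y\Delta_0/2$ and
$$V_j^y=\max\left\{V_{j-1}^y+y\sigma_j,\ V_{j-1}^{-y}-y\sigma_j-c\right\}.$$
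By induction, every sign sequence $y_1,\dots,y_{n+1}$ satisfies
$$V_n^{y_{n+1}}\ge V_0^{y_1}+\sum_{j=1}^n\sigma_jy_j-c\,\big|\{j\le n: y_j\ne y_{j+1}\}\big|.\tag{4}$$

The difference $\Delta_j=V_j^{+1}-V_j^{-1}$ is $\Delta_{j-1}+2\sigma_j$ clipped to $[-c,c]$. This update preserves the uniform distribution, so at each step clipping occurs with probability $1/(c+1)$. The average $W_j=(V_j^{+1}+V_j^{-1})/2$ starts at 0, increases by 1 when clipping occurs, and is otherwise unchanged. Hence $\mathbb EW_n=n/(c+1)$.

Apply (4) to a sequence with at most $d-1$ changes, taking $y_{n+1}=y_n$. Since $V_n^y\le W_n+c/2$ and $V_0^y\ge-c/2$, we get $\sum_j\sigma_jy_j\le W_n+cd$. Take the maximum over such sequences and then the expectation. □

**Theorem 6** *For all $d,n\ge1$ and all samples $S$ of size $n$,*
$$\mathbb E[R_n(I_d)|S]<2\sqrt{d/n}.$$
*Furthermore, if $d\to\infty$ and $d/n\to\alpha\in[0,1/2)$, then*
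$$\liminf\ \frac{\sup_S\mathbb E[R_n(H_d)|S]}{\sup_S\mathbb E[R_n(I_d)|S]}>1.$$

**Proof.** The first claim is Lemma 4 with $c=\lfloor\sqrt{n/d}\rfloor$. Together with Theorem 4, it proves the second claim for $\alpha=0$.

For $\alpha>0$, write $\alpha_c=1/(c(c+1))$ and choose $c\ge1$ with $\alpha_{c+1}\le\alpha<\alpha_c$. The affine function $x\mapsto1/(c+1)+cx$ takes the value $2/(k+1)$ at $x=\alpha_k$ for both $k=c$ and $k=c+1$. On the other hand,
$$2\sqrt{\alpha_k(1-\alpha_k)}=\frac2{k+1}\cdot\frac{\sqrt{k^2+k-1}}k\ge\frac2{k+1},$$
with strict inequality for $k\ge2$. By concavity, $2\sqrt{\alpha(1-\alpha)}>1/(c+1)+c\alpha$. Theorem 3 with $m=1$ and Lemma 4 finish the proof. □

The construction shows where the gap comes from. If all entries of $A$ equal $+1$, the path points lie on the moment curve, and linear classifiers act on them as interval classifiers. Our samples differ from this one in two ways.

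1. On the moment curve, a classifier can use all its splits only if the signs of its weights alternate. With a random matrix $A$, any signs chosen independently of $A$ are equally good. The magnitudes alone then produce the constant 2.

2. The signs of the weights are therefore available for the axis points, where they produce the constant $\sqrt{2/\pi}$. Dividing the sample optimally between the two parts adds the squares of the two constants, while the VC dimension stays $d$.

## 5 Numerical Comparison

Table 1 evaluates the bounds in the limit $d/n\to\alpha$. Its entries are computed from the formulas above, with upper bounds rounded up and lower bounds rounded down.

| $\alpha$ | Interval classifiers, at most (Lemma 4) | Linear classifiers, at least (Theorem 3) | Any class, at most (Theorem 1(b)) |
|---|---|---|---|
| 0.01 | 0.190 | 0.205 ($m=13$) | 0.332 |
| 0.05 | 0.400 | 0.437 ($m=3$) | 0.609 |
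| 0.10 | 0.534 | 0.600 ($m=1$) | 0.759 |
| 0.25 | 0.750 | 0.866 ($m=1$) | 0.943 |
| 0.40 | 0.900 | 0.979 ($m=1$) | 0.995 |

Table 1: Limiting bounds on the expected Rademacher penalty on a worst-case sample.

At $\alpha=0.25$ the construction covers about 60% of the distance from the interval bound to the volume bound, and at $\alpha=0.4$ it covers more than 80%. No argument that uses only $d$ and $n$ can remove that part of the slack.

This share tends to 1 as $\alpha\to1/2$. Write $\alpha=1/2-\gamma$, and let $\gamma\to0$ after taking $n\to\infty$. By Lemma 4 with $c=1$, the expected penalty of interval classifiers stays at least $\gamma$ below 1. The bound of Theorem 5 is only
$$1-\sqrt{1-4\gamma^2}\sim2\gamma^2$$
below 1. Since $1-h(\alpha)=\Theta(\gamma^2)$, the upper bound of Theorem 1(b) is $2r(\alpha)=\Theta(\gamma^2/\ln(1/\gamma))$ below 1. In this range, then, the volume argument of [8] estimates the worst-case distance of the penalty from 1 to within a factor $O(\ln(1/\gamma))$, although it ignores all overlaps between the balls.

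The construction is exact for balls of radius zero. Take $m=1$ and $n>d$, so that $M=n-1$ in the proof of Lemma 3. Since $\varphi_a(0)^2=\binom Ma$, we have
$$\mathbb P(D_{d,n-d}=0)=1-\det G_0=2^{1-n}\sum_{a<d}\binom{n-1}a.$$
This is Cover's formula [4] for the largest fraction of labelings of $n$ points that $H_d$ can realize.
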